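\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{When do classical codes suffice for quantum broadcast channels?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A code for a classical-quantum broadcast channel gives a code for a general quantum broadcast channel whose codewords are product states. With one receiver, product codes are optimal for every entanglement-breaking channel. We determine what remains of this fact with two or more receivers. Fix a finite-dimensional quantum channel, and consider all broadcast channels obtained from it by adding a classical input and processing the output. Product codes are optimal for all of them if and only if the outputs of the fixed channel on entangled inputs can always be reproduced with separable inputs. For a qubit input, this means that the channel is classical-quantum. When the condition fails, there is such a broadcast channel, with two receivers and classical outputs, on which entangled codewords raise the sum capacity by any prescribed number of bits. Every finite-dimensional entangled state gives such a gain on some channel, and no bound on the number of entangled uses suffices for all channels. The gains are additive, and they are small compared with the total capacity of the channels we construct.
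\end{abstract}

\section{Introduction}

Can a broadcaster profit from entangling its successive signals if the channel measures each of them before any receiver sees it? The standard coding theorems make no use of such entanglement. Superposition coding \cite{C72} and Marton coding \cite{M79} were extended to broadcast channels with a classical input and quantum outputs by Yard, Hayden and Devetak \cite{YHD11}, Savov and Wilde \cite{SW15}, and Radhakrishnan, Sen and Warsi \cite{RSW14}. As observed in \cite{SW15}, codes for these classical-quantum (c-q) channels apply to any quantum channel once a state is chosen for each letter. The codewords are then product states across the channel uses.

For one receiver, this restriction can lose rate \cite{H09}, but it loses nothing when the channel is entanglement breaking \cite{S02}. In particular, it loses nothing when the output is classical. This guarantee survives any processing of the output and the addition of any classical input, since the resulting channel is still entanglement breaking. One might expect a similar guarantee for broadcast channels.

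Previous work points in both directions. Product codes are optimal for Hadamard broadcast channels \cite{WDW16}. Entanglement-breaking multiple-access channels can be nonadditive when combined with noiseless quantum channels \cite{GH09}. Entanglement also helps when it is shared between two senders \cite{LALS20}, when it is shared between the ends of a classical channel with causal state information \cite{YJ26}, and when the noise has memory \cite{MP02}. Our setting has none of these features: there is one sender, the channel is memoryless, and no entanglement reaches the receivers. The main difficulty is to bound the rates of \emph{all} product codes. Evaluating Marton's region is not enough, since it is suboptimal even for classical channels \cite{HLL26}, and the recent characterization of the classical capacity region in \cite{SS26} has auxiliary variables of unbounded size.

In this paper, we show that with two receivers a guarantee of the above kind holds only for the trivial reason: the entanglement must be undetectable in the outputs. Section~\ref{sec:score} contains the construction behind this result (Theorem~\ref{thm:score}). Given a finite measurement and a score on $m$ of its outcomes, we build a two-receiver channel with classical outputs whose sum capacity tracks the best expected score available to the sender. This holds simultaneously for every family of codeword states closed under tensor products, permutations and partial traces. Section~\ref{sec:when} deduces a necessary and sufficient condition for product codes to be optimal on all broadcast channels built from a given quantum channel (Theorem~\ref{thm:when}). Among channels with a qubit input, only c-q channels satisfy it. We also show that every entangled state, including every bound entangled state, beats all product codes on some two-receiver channel with classical outputs. Section~\ref{sec:conclusion} lists open problems.

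\section{Preliminaries}

\subsubsection{Notation}

All alphabets and Hilbert space dimensions are finite, and logarithms are binary. Bit strings are added modulo two. We write $[n]=\{1,\dots,n\}$, and $\sd$ denotes symmetric difference. For a sequence $v_1,\dots,v_n$ and $B\subseteq[n]$, we write $v_B=(v_i)_{i\in B}$. The set $B$ will often be random. It has at most $n$ bits of entropy, so conditioning on it changes an entropy or a mutual information by at most $n$. A state of several systems is \emph{separable} if it is a mixture of product states.

\subsubsection{Definitions and useful lemmas}

Let $\cM$ be a quantum channel with input system $Q$. A \emph{broadcast extension} of $\cM$ is a channel of the form
\begin{equation}
(x,\rho)\longrightarrow \mathcal{P}_x(\cM(\rho)),
\end{equation}
where $x$ is a classical letter and each $\mathcal{P}_x$ is a quantum channel with one output system for each receiver. We regard a measurement $\Lambda=\{\Lambda_o\}_{o\in\cO}$ as a channel with classical output.

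We use Marton's theorem \cite{M79} in the following form. If the input of a classical broadcast channel is a function of $(W_1,W_2)$, then its sum capacity is at least
\begin{equation}
I(W_1;Y_1)+I(W_2;Y_2)-I(W_1;W_2). \label{eq:marton}
\end{equation}

The next three lemmas are proved in Appendix~\ref{app:tools}. The first says that interference cannot be cancelled if the sender does not know its gain. It is a finite-field form of the aligned image set argument of Davoodi and Jafar \cite{DJ16}.

\begin{lemma}[Interference]\label{lem:ais}
Let $x,\xi$ be random vectors of length $n$ over a finite field. Let $h$ be a uniform vector independent of $(x,\xi,W)$, and put $y_i=x_i+h_i\xi_i$. Then $H(y|h,W)\geq H(\xi|W)-n$.
\end{lemma}

The second provides a hash function that reveals as much as a random one, even if only a small part of its seed is unpredictable.

\begin{lemma}[Fingerprints]\label{lem:hash}
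Let $\ell\geq8$ be even and $N\geq\ell^2$. There is a function $f:\{0,1\}^N\times\{0,1\}^{4\ell}\to\{0,1\}^{\ell/2}$ such that the \emph{fingerprint} $u=(s,f(s,v))$ has the following properties.
\begin{enumerate}
\item[(i)] The fingerprint and the last $7\ell/2$ bits of $v$ determine $v$.
\item[(ii)] Let $(s,v,W)$ have any joint distribution, and let $s'$ consist of $k\geq8\ell$ fixed positions of $s$. Let $Z=(h,h(v))$, where $h:\{0,1\}^{4\ell}\to\{0,1\}^{\ell/2}$ is an independent, uniformly random function. Then
\begin{equation}
I(u;v|W)\geq\max\Big\{\tfrac18H(v|W),\,I(Z;v|W)\Big\}-\frac{8\ell}{k}\big(k-H(s'|W)\big)-O(\log N),
\end{equation}
with an absolute implied constant.
\end{enumerate}
\end{lemma}

The third is a standard dictatorship test \cite{BLR93,BCHKS96,BGS98}.

\begin{lemma}[Dictatorship test]\label{lem:blr}
Let $F$ map subsets of $[n]$ to $\FF_2$, and let $R_1,R_2,R_3$ be independent uniform subsets. Let $\eta$ be the sum of the failure probabilities of the identities
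\begin{equation}
\begin{aligned}
F(R_1\sd R_2)&=F(R_1)+F(R_2),\\
F(R_3\sd(R_1\cap R_2))&=F(R_3)+F(R_1)F(R_2),\\
F(R_1^c)&=1+F(R_1).
\end{aligned}\label{eq:tests}
\end{equation}
Then $\Pr\{F(R_1)\neq \mathbf{1}[l\in R_1]\}\leq16\eta$ for some $l\in[n]$.
\end{lemma}

\subsubsection{Information processing task}

The sender has an independent uniform message for each receiver. A code of length $n$ for a broadcast extension assigns to each tuple of messages a string $x^n$ and a state of $Q^{\otimes n}$. Each receiver measures its own $n$ outputs to estimate its message. Rates are \emph{achievable} if the average error probability can be made to vanish as $n\to\infty$. There is no feedback and no shared entanglement.

Treating $x$ as classical loses nothing. If it is carried by a quantum register that the channel measures in a fixed basis, then any codeword induces a random pair of the above form, and the best pair can be fixed for each tuple of messages. A codeword that is a product across uses induces product states of $Q^{\otimes n}$.

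\begin{definition}
A \emph{family} $\cF$ consists of a nonempty set $\cF_n$ of states of $Q^{\otimes n}$ for each $n$, and is closed under tensor products, permutations of the systems, and partial traces. For a broadcast extension $\cN$, let $C_\cF(\cN)$ be the supremum of the sum rates achievable with codeword states in $\cF$.
\end{definition}

The family of all states gives the sum capacity $C(\cN)$. The family of product states gives $C_{\rm prod}(\cN)$, and we call its codes \emph{product codes}. These include every code for a c-q channel obtained from $\cN$ by fixing a set of input states, whatever its block structure.

\section{A channel that rewards a prescribed correlation}\label{sec:score}

Fix a measurement $\Lambda$, an integer $m\geq2$ and a \emph{score} $\varphi:\cO^m\to[0,1]$. Define
\begin{equation}
\langle\varphi\rangle_\rho=\sum_{o_1,\dots,o_m}\varphi(o_1,\dots,o_m)\Tr\big[(\Lambda_{o_1}\otimes\cdots\otimes\Lambda_{o_m})\rho\big],
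\qquad \omega_\cF=\sup_{\rho\in\cF_m}\langle\varphi\rangle_\rho .
\end{equation}
A memoryless channel cannot compare the outcomes of different uses, so it cannot evaluate the score. However, we can make it profitable for the sender to spread an array of classical data over $m$ uses. The measurement outcomes then select which parts of the array interfere with Receiver~1. When the score is high, the selected parts tend to be linearly dependent, and the interference has less entropy.

\begin{theorem}\label{thm:score}
There is a constant $c>0$, depending only on $m$ and $|\cO|$, with the following property. For every even $\ell\geq8$ there are a number $\Gamma_\ell$ and a two-receiver broadcast extension $\cN_\ell$ of $\Lambda$, with classical outputs, such that for every family $\cF$,
\begin{equation}
\Gamma_\ell+c\,\ell\,\omega_\cF\ \leq\ C_\cF(\cN_\ell)\ \leq\ \Gamma_\ell+c\,\ell\,\omega_\cF+O(\log\ell).\label{eq:main}
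\end{equation}
For every state $\rho$ of $Q^{\otimes m}$, sum rates up to $\Gamma_\ell+c\ell\langle\varphi\rangle_\rho$ are achievable by codes whose quantum inputs are copies of $\rho$, independent of the messages.
\end{theorem}

Here and below, implied constants depend only on $m$ and $|\cO|$.

\begin{IEEEproof}
We define the channel, give the code, and then prove the converse. The converse uses a structural lemma whose proof is in Appendix~\ref{app:matching}.

\medskip
\textbf{Channel construction.}
Let $\cK=\cO^m$. Consider a grid with rows $j\in[m]$ and columns $\kappa\in\cK\cup\{0\}$. It has $L=m(|\cK|+1)$ cells $g=(j,\kappa)$, which we also number $1,\dots,L$. A \emph{symbol} is an $\ell$-bit string, and a \emph{word} consists of four symbols. The classical input has five parts.
\begin{enumerate}
\item A \emph{reference array} $a$ of words $a_g=(p_g,r_g,z_g,t_j)$. The last symbol is shared along each row, and
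\begin{equation}
z_{(1,\kappa)}+\dots+z_{(m,\kappa)}=0\qquad\text{for every }\kappa\neq0.\label{eq:column}
\end{equation}
These arrays form a vector space over $\FF_2$ of dimension $d\ell$, where $d=3L-|\cK|+m$.
\item A \emph{working array} $b$ of words $b_g=(\tilde p_g,\tilde r_g,\tilde z_g,\tilde t_j)$. The last symbol is again shared along each row, and there is no other constraint.
\item Two \emph{seeds} $s_g,\tilde s_g$ for each cell, of $N_g=\ell^{2g+1}+\ell^{2g}$ bits each. The first $\ell^{2g+1}$ bits of a seed are its \emph{head}, and the rest are its \emph{tail}. Put $N=\sum_gN_g$.
\item A row $J\in[m]$.
\item Two field elements $x_1,x_2$, specified below.
\end{enumerate}
Let $f_g$ be given by Lemma~\ref{lem:hash} for seed length $N_g$, and define
\begin{equation}
u_g=(s_g,f_g(s_g,a_g)),\quad \tilde u_g=(\tilde s_g,f_g(\tilde s_g,b_g)),\quad U_g=(u_g,\tilde u_g).
\end{equation}
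Write $U=(U_1,\dots,U_L)$ and $V=(a,b)$.

The channel measures $Q$ with $\Lambda$ and obtains $o$. It then draws a column: each $\kappa=(\kappa_1,\dots,\kappa_m)\in\cK$ has probability $\mathbf{1}[\kappa_J=o]\,\varphi(\kappa)^{1/m}/|\cK|$, and column $0$ has the remaining probability. Thus, if $m$ uses have rows $1,\dots,m$ and joint input state $\rho$, then
\begin{equation}
\Pr\{\text{all $m$ uses draw the same nonzero column}\}=|\cK|^{-m}\langle\varphi\rangle_\rho.\label{eq:coincide}
\end{equation}
Independently of everything else, the use is \emph{active} with probability $\pi$, a constant fixed after Lemma~\ref{lem:matching}. Let $G=b_{(J,\kappa)}$ if the use is active, and let $G$ be the zero word otherwise. Let $T$ record $J$, $\kappa$ and whether the use is active.

Regard $\xi_1=(U,G)$ and $\xi_2=V$ as bit strings, of lengths $k_1$ and $k_2$, and hence as elements of the fields with $2^{k_1}$ and $2^{k_2}$ elements. The inputs $x_1,x_2$ lie in these fields. The channel draws independent uniform field elements $h_1,h_2$ and outputs
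\begin{equation}
Y_1=(D_1,\,T,\,h_1,\,x_1+h_1\xi_1),\qquad Y_2=(D_2,\,h_2,\,x_2+h_2\xi_2).
\end{equation}
Here $D_1$ consists of the heads of the $s_g$ and the tails of the $\tilde s_g$, so it has $N$ bits. The part $D_2$ consists of the symbols $p_g,z_g,t_j$ of the reference array and the symbols $\tilde r_g$ of the working array, so it takes $2^{d\ell}$ values. Set
\begin{equation}
\Gamma_\ell=k_1+k_2+N+\Big(d-\frac L2-\frac{7\pi}{2}\Big)\ell,\qquad c=\frac{\pi^m}{m|\cK|^m}.
\end{equation}

\medskip
\textbf{Codebook generation.}
Group the uses into blocks of $m$, and feed a copy of $\rho$ into each block. Index the uses of a block by $i$ modulo $m$, and let use $i$ have row $J=i$. A block is then one use of a classical broadcast channel.

Choose the reference arrays $a(i)$, the seeds $s_g(i)$ and the elements $x_1(i),x_2(i)$ independently and uniformly. For each cell $g$ in row $j$, put
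\begin{equation}
b_g(i)=a_g(i-j),\qquad \tilde s_g(i)=s_g(i-j).
\end{equation}
Then $\tilde u_g(i)=u_g(i-j)$, and all words that can appear as $G$ come from the single array $a(0)$. Let $W_1$ consist of all the $u_g(i)$ and $x_1(i)$, and let $W_2$ consist of all the $a(i)$ and $x_2(i)$. The input is a function of $(W_1,W_2)$, and we use Marton's code for this pair.

The seeds are independent of the arrays, so $I(W_1;W_2)\leq mL\ell/2$. Over a block, $D_2$ reveals all the reference arrays, so $I(W_2;Y_2^m)=m(d\ell+k_2)$. Similarly, $D_1$ reveals all the seeds. Since $(T^m,h_1^m)$ is independent of $(W_1,W_2)$,
\begin{equation}
I(W_1;Y_1^m)\geq m(N+k_1)-H(G^m|W_1,T^m).
\end{equation}
By Lemma~\ref{lem:hash}(i), each active word is described by its last $7\ell/2$ bits once $W_1$ is known. If all $m$ uses are active and draw the same nonzero column, then \eqref{eq:column} saves a further $\ell$ bits. By \eqref{eq:coincide},
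\begin{equation}
H(G^m|W_1,T^m)\leq\tfrac72\pi m\ell-\pi^m|\cK|^{-m}\ell\langle\varphi\rangle_\rho .
\end{equation}
Substituting in \eqref{eq:marton} and dividing by $m$ gives $\Gamma_\ell+c\ell\langle\varphi\rangle_\rho$. This proves the lower bound in \eqref{eq:main} and the last assertion of the theorem.

\medskip
\textbf{Reduction of the converse.}
Consider any code of length $n$ with states in $\cF$. From now on, $U,V,G,T,D_1,\dots$ denote the sequences over all $n$ uses. Note that $H(T)=O(n)$. Applying Lemma~\ref{lem:ais} with $W=(M_1,T)$ and with $W=M_2$, where $M_1,M_2$ are the messages, gives
\begin{align}
I(M_1;Y_1)&\leq H(D_1)+nk_1-H(U,G|M_1,T)+O(n),\\
I(M_2;Y_2)&\leq H(D_2)+nk_2-H(V|M_2)+n.
\end{align}
The messages are independent, so $I(M_1;M_2|T)\leq H(T)$. Therefore
\begin{align}
H(U,G|M_1,T)+H(V|M_2)&\geq I(U,G;V|T)-O(n)\nonumber\\
&\geq I(U;V)+H(G|U,T)-O(n),
\end{align}
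where the second line uses that $G$ is a function of $(V,T)$. Define the \emph{deficit}
\begin{equation}
\Delta=\big[nN-H(D_1)\big]+\big[nd\ell-H(D_2)\big]+\big[I(U;V)-\tfrac12Ln\ell\big].\label{eq:deficit}
\end{equation}
We have shown that
\begin{equation}
I(M_1;Y_1)+I(M_2;Y_2)\leq n\Gamma_\ell+\tfrac72\pi n\ell-\Delta-H(G|U,T)+O(n).\label{eq:reduced}
\end{equation}
If $\Delta>4n\ell$, the right side is at most $n\Gamma_\ell+O(n)$, which suffices. So assume $\Delta\leq4n\ell$.

\medskip
\textbf{Structure of good codes.}
In the code above, each row of the working arrays is a copy of the same row of the reference arrays, with the uses permuted. The next lemma says that, as far as entropies can tell, every code with a small deficit has this form.

Suppose each use $l$ has a row $J(l)$ and a column $\kappa(l)$. For $S\subseteq[n]$, let $b[S]$ list, for each $l\in S$, the word in cell $(J(l),\kappa(l))$ of the working array of use $l$. Given permutations $\sigma_1,\dots,\sigma_m$ of $[n]$, call $i\in[n]$ \emph{aligned} if $J(\sigma_j(i))=j$ for all $j$. Let $\gamma(S)$ count the aligned $i$ for which the uses $\sigma_1(i),\dots,\sigma_m(i)$ all lie in $S$ and have the same nonzero column.

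\begin{lemma}[Matching]\label{lem:matching}
Consider any distribution of arrays and seeds over $n$ uses with $\Delta\leq4n\ell$. Then $\Delta\geq-O(n\log\ell)$. Moreover, there are permutations $\sigma_1,\dots,\sigma_m$, determined by $V$, such that for any rows $J$, columns $\kappa$ and set $S$, jointly distributed with the arrays and seeds in any way,
\begin{equation}
H\big(b[S]\,\big|\,U,J,\kappa,S\big)\geq\ell\,\EE\big[\tfrac72|S|-\gamma(S)\big]-c_0\big(|\Delta|+n\log\ell\big).\label{eq:matching}
\end{equation}
The constant $c_0\geq1$ depends only on $m$ and $|\cO|$.
\end{lemma}

The lemma does not involve $\pi$, so we may now set $\pi=1/(mc_0)$.

\medskip
\textbf{Completion of the converse.}
Applying \eqref{eq:matching} directly to the active uses would lose $c_0|\Delta|$, whereas \eqref{eq:reduced} only gains $\Delta$. We therefore first extract a factor $\pi$.

Let $P_j$ be the set of uses with row $j$, let $S_j\subseteq P_j$ be the active ones, and let $S_{<j}=S_1\cup\dots\cup S_{j-1}$. Put $W^{(j)}=(U,J,\kappa,S_{<j})$. Each use in $P_j$ belongs to $S_j$ independently with probability $\pi$. By the chain rule, and because conditioning reduces entropy,
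\begin{equation}
H(G|U,T)=\sum_jH\big(b[S_j]\,\big|\,b[S_{<j}],W^{(j)},S_j\big)
\geq\pi\sum_jH\big(b[P_j]\,\big|\,b[S_{<j}],W^{(j)}\big).
\end{equation}
The $j$th entropy on the right equals $H(b[P_j\cup S_{<j}]|W^{(j)})-H(b[S_{<j}]|W^{(j)})$. We bound the first term by Lemma~\ref{lem:matching}. The second is at most $\frac72\ell\,\EE|S_{<j}|$ by Lemma~\ref{lem:hash}(i). Since $\gamma(P_j\cup S_{<j})=0$ for $j<m$, we obtain
\begin{equation}
H(G|U,T)\geq\tfrac72\pi n\ell-\pi\ell\,\EE\gamma(P_m\cup S_{<m})-|\Delta|-n\log\ell.\label{eq:thinned}
\end{equation}

Now fix the messages. This fixes the rows, the permutations and a state in $\cF_n$. At most $\min_j|P_j|\leq n/m$ indices are aligned. For an aligned $i$, the uses $\sigma_1(i),\dots,\sigma_m(i)$ are distinct, and their joint state lies in $\cF_m$. By \eqref{eq:coincide},
\begin{equation}
\EE\gamma(P_m\cup S_{<m})\leq\frac nm\,\pi^{m-1}|\cK|^{-m}\omega_\cF .
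\end{equation}
Combine this with \eqref{eq:reduced} and \eqref{eq:thinned}, and use $|\Delta|-\Delta=O(n\log\ell)$. The result is
\begin{equation}
I(M_1;Y_1)+I(M_2;Y_2)\leq n\big(\Gamma_\ell+c\ell\omega_\cF+O(\log\ell)\big).
\end{equation}
Fano's inequality gives the upper bound in \eqref{eq:main}.
\end{IEEEproof}

\begin{remark}
The number $\Gamma_\ell$ is of order $\ell^{2L+1}$. The gaps between families in \eqref{eq:main} are therefore unbounded, but they are a vanishing fraction of the capacity. The quantum input stays fixed as $\ell$ grows, and only the classical alphabets increase.
\end{remark}

\section{When product codes are optimal}\label{sec:when}

We now choose the score to be an entanglement witness \cite{HHH96} that can be evaluated from the channel outputs.

\begin{theorem}\label{thm:when}
For a finite-dimensional quantum channel $\cM$, the following are equivalent.
\begin{enumerate}
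\item[(a)] For every $m$ and every state $\rho$ of $Q^{\otimes m}$, there is a separable state $\tau$ with $\cM^{\otimes m}(\tau)=\cM^{\otimes m}(\rho)$.
\item[(b)] Product codes achieve the capacity region of every broadcast extension of $\cM$, with any number of receivers.
\item[(c)] The difference $C(\cN)-C_{\rm prod}(\cN)$ is bounded over all two-receiver broadcast extensions $\cN$ of $\cM$ with classical outputs.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Assume (a). In any code, each codeword state can be replaced by a separable state without changing the outputs. The error probability is linear in this state, so some product component does at least as well. This proves (b), and (b) clearly implies (c).

Suppose (a) fails for some $m$ and $\rho$. Necessarily $m\geq2$. Let $\Lambda$ be $\cM$ followed by an informationally complete measurement. The outcome distribution of $\Lambda^{\otimes m}$ on $\rho$ then lies outside the compact convex set of outcome distributions of separable states. A separating linear functional, after an affine rescaling, is a score $\varphi:\cO^m\to[0,1]$ with $\langle\varphi\rangle_\rho>\omega_{\rm prod}$. The channels of Theorem~\ref{thm:score} are broadcast extensions of $\cM$, and
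\begin{equation}
C(\cN_\ell)-C_{\rm prod}(\cN_\ell)\geq c\ell\big(\langle\varphi\rangle_\rho-\omega_{\rm prod}\big)-O(\log\ell)\longrightarrow\infty .
\end{equation}
Hence (c) fails.
\end{IEEEproof}

Call $\cM$ a c-q channel if its output depends only on the diagonal of the input in some orthonormal basis.

\begin{corollary}\label{cor:qubit}
Suppose that $\cM$ has a qubit input, or that it is a measurement with rank-one operators. Then the conditions of Theorem~\ref{thm:when} hold if and only if $\cM$ is a c-q channel.
\end{corollary}

\begin{IEEEproof}
A c-q channel satisfies (a), because dephasing every input gives a separable state with the same output.

Let $\cM$ have a qubit input and not be c-q. The range of its adjoint then contains two independent traceless Hermitian operators, and hence the Pauli operators $X$ and $Z$ of some basis. The expectation of $X\otimes X+Z\otimes Z$ is thus determined by the output of $\cM^{\otimes2}$. It is $2$ for a Bell state and at most $1$ for separable states, so (a) fails.

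Let $\cM$ be a rank-one measurement that is not c-q. Two of its operators do not commute, so they are multiples of projectors $\Pi_1,\Pi_2$ onto vectors $\psi_1,\psi_2$ that are neither parallel nor orthogonal. The largest eigenvalue of $\Pi_1\otimes\Pi_2+\Pi_2\otimes\Pi_1$ is simple, with the entangled eigenvector $\psi_1\otimes\psi_2+\psi_2\otimes\psi_1$. No separable state attains this value, so again (a) fails.
\end{IEEEproof}

For example, the conditions fail for every qubit depolarizing channel except the completely depolarizing one. The next corollary shows that more generous restrictions on the codewords also lose rate.

\begin{corollary}\label{cor:states}
Let $\Lambda$ be an informationally complete measurement on $Q$, let $\cF$ be a family, and let $m\geq2$. Let $\rho$ be a state outside the closed convex hull of $\cF_m$. For every $\beta>0$, there is a two-receiver broadcast extension $\cN$ of $\Lambda$, with classical outputs, on which codes using only copies of $\rho$ achieve a sum rate above $C_\cF(\cN)+\beta$.
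\end{corollary}

\begin{IEEEproof}
Some Hermitian operator strictly separates $\rho$ from $\cF_m$. It is a real linear combination of the operators $\Lambda_{o_1}\otimes\cdots\otimes\Lambda_{o_m}$. Rescale its coefficients affinely to obtain a score, and apply Theorem~\ref{thm:score} with $\ell$ large.
\end{IEEEproof}

We record three cases. In each, the channel depends on $\rho$ and $\beta$.
\begin{enumerate}
\item Take $\cF$ to be the product states. Then every entangled state, with its parts embedded in a common dimension, beats all product codes on some channel. This includes bound entangled states \cite{HHH98}. It parallels the theorem of Piani and Watrous \cite{PW09} for channel discrimination.
\item Take $\cF$ to be the tensor products of states on at most $k$ qubits, in any arrangement, and let $\rho$ be the GHZ state of $k+1$ qubits. Then entangling at most $k$ uses at a time is suboptimal on some two-receiver channel with classical outputs whose input is a letter and one qubit.
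\item Take $\cF$ to be the mixtures of stabilizer states, and let $\rho$ be a pure state that is not a stabilizer state. Then stabilizer codewords, of any size, are suboptimal on some channel of the same kind.
\end{enumerate}

\section{Conclusion}\label{sec:conclusion}

Breaking entanglement is enough to make classical codes optimal for one receiver. For two receivers, a quantum channel makes classical codes optimal on all of its broadcast extensions only when separable inputs reproduce all of its outputs. In our construction the entangled states carry no message. The sender uses them to correlate the noise of different channel uses.

Several questions remain. For two receivers with classical outputs, the ratio $C/C_{\rm prod}$ is at most $2$ by \cite{S02}, and we do not know its supremum. Our channels have very large classical alphabets and use hash functions obtained by the probabilistic method, so a small explicit example, or an optical one with heterodyne receivers, would be valuable. Finally, we do not know whether a single channel can require entanglement across unboundedly many uses.

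\appendices

\section{Proofs of the preliminary lemmas}\label{app:tools}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:ais}]
Fix the value of $W$. We can write $x$ as a function of $\xi$ and of a variable independent of $(\xi,h)$. Conditioning on that variable can only reduce $H(y|h)$, so assume $x$ is a function of $\xi$. Let the field have $q$ elements. Two values of $\xi$ at Hamming distance $k$ give the same $y$ with probability at most $q^{-k}$ over $h$. The expected number of values consistent with $(y,h)$ is therefore at most $(1+(q-1)/q)^n\leq2^n$. By Jensen's inequality, $H(\xi|y,h)\leq n$. Finally, $H(y|h)=H(\xi)-H(\xi|y,h)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:hash}]
Split $v$ into its first $\ell/2$ bits $v'$ and the rest $v''$. Let $f(s,v)=v'+f_0(s,v'')$, where $f_0$ is a uniformly random function. Property (i) holds for every $f_0$.

Put $\lambda=N+\ell$. Call $s$ \emph{bad} for a set $\mathcal{A}$ of words if $f(s,\cdot)$ takes some value on more than $\lambda\max\{1,|\mathcal{A}|2^{-\ell/2}\}$ elements of $\mathcal{A}$. For a given value, this count is a sum of independent indicators, one for each $v''$, with total mean $|\mathcal{A}|2^{-\ell/2}$. By the Chernoff bound, such a sum reaches a level $\theta$ with probability at most $2^{-\theta}$ whenever $\theta$ is at least six times the mean. Hence each seed is bad with probability at most $2^{\ell/2-\lambda}\leq2^{-N}/4$, independently of the other seeds. With $q=2^{4\ell}$, the probability that $\mathcal{A}$ has at least $q$ bad seeds is at most $4^{-q}$. There are $2^q$ sets $\mathcal{A}$, so we can fix $f_0$ such that each has fewer than $2^{4\ell}$ bad seeds.

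It suffices to prove (ii) for each value of $W$. Rank the words by decreasing probability, and let $\nu=\lceil\log\operatorname{rank}(v)\rceil\in\{0,\dots,4\ell\}$. A word of rank $r$ has probability at most $1/r$, so
\begin{equation}
\EE\nu-1\leq H(v)\leq\EE\nu+H(\nu).
\end{equation}
Let $\beta$ be the probability that $s$ is bad for the set of the $2^\nu$ most likely words. Revealing $\nu$ and whether this event occurs costs $O(\log\ell)$ bits. Therefore
\begin{align}
H(v|u)&\leq\EE\max\{\nu-\ell/2,0\}+4\ell\beta+O(\log N),\\
H(s')&\leq k-\beta(k-4\ell)+O(\log\ell).
\end{align}
Since $k-4\ell\geq k/2$, these bounds give
\begin{equation}
I(u;v)\geq\EE\min\{\nu,\ell/2\}-\frac{8\ell}{k}\big(k-H(s')\big)-O(\log N).
\end{equation}
To finish, note that $\min\{\nu,\ell/2\}\geq\nu/8$ and that $I(Z;v)=H(h(v)|h)\leq H(\nu)+\EE\min\{\nu,\ell/2\}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:blr}]
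Assume $\eta<1/16$, since otherwise there is nothing to prove. Let $\eta_1$ be the failure probability of the first identity, and let $\hat F(S)$ be the Fourier coefficients of $(-1)^F$. Then $1-2\eta_1=\sum_S\hat F(S)^3\leq\max_S\hat F(S)$. So for some $S$, the function $F$ differs from $\chi(R)=|R\cap S|\bmod2$ with probability at most $\eta_1$.

Every argument of $F$ in \eqref{eq:tests} is uniform, so $\chi$ fails each of the last two identities with probability at most $4\eta<1/4$. If $S$ were empty, the third would always fail. If $|S|\geq2$, the second would fail whenever the nonzero bilinear form
\begin{equation}
\sum_{l,l'\in S,\ l\neq l'}\mathbf{1}[l\in R_1]\,\mathbf{1}[l'\in R_2]
\end{equation}
equals $1$ in $\FF_2$, which has probability at least $1/4$. Hence $|S|=1$.
\end{IEEEproof}

\section{Matching lemma}\label{app:matching}

We prove Lemma~\ref{lem:matching}. The underlying idea is that a word and its fingerprint share information that cannot be extracted as a common variable, in the spirit of G\'acs and K\"orner \cite{GK73}. As a result, two fingerprints can be had for the price of one only by repeating a whole word.

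In this appendix, $a_g,b_g,p_g,u_g,\dots$ are sequences over the $n$ uses, and a second subscript selects uses. Subscripts such as $<g$ refer to the numbering of the cells. Let
\begin{equation}
\delta_1=nN-H(D_1),\qquad\delta_2=nd\ell-H(D_2).
\end{equation}
Both are nonnegative, and the assumption $\Delta\leq4n\ell$ gives $\delta_1=O(n\ell)$. The seed lengths were chosen so that
\begin{equation}
H(V,U_{<g})=O(n\ell^{2g-1}).\label{eq:ladder}
\end{equation}

We first extend Lemma~\ref{lem:hash} to $n$ uses. Part (ii) below combines the telescoping argument of Csisz\'ar and K\"orner \cite{CK78} with the collision estimate behind the leftover hash lemma \cite{ILL89}.

\begin{lemma}\label{lem:multi}
Suppose $\delta_1=O(n\ell)$, and let $W$ be any variable with $H(W)=O(n\ell^{2g-1})$.
\begin{enumerate}
\item[(i)] For each fixed $B\subseteq[n]$,
\begin{equation}
I(\tilde u_g;b_{g,B}|W)\geq\tfrac18H(b_{g,B}|W)-O(n\log\ell).\label{eq:weak}
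\end{equation}
\item[(ii)] For each set of cells $\cG\subseteq\{g,\dots,L\}$, there is a set $A\subseteq\cG\times[n]$, determined by $(a_\cG,W)$, such that
\begin{align}
I(u_\cG;a_\cG|W)&\geq H(a_A|A,W)+\tfrac\ell2\big(n|\cG|-\EE|A|\big)-O(n\log\ell)\label{eq:strong}\\
&\geq\tfrac12H(p_\cG|W)-O(n\log\ell).\label{eq:half}
\end{align}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) Expand by the chain rule over $i\in B$. Apply Lemma~\ref{lem:hash} to $\tilde u_{g,i}$, with side information $(W,b_{g,B\cap[i-1]})$ and with $s'$ the tail of $\tilde s_{g,i}$, so that $k=\ell^{2g}$. The side information is a function of $(V,W)$, and the tails are part of $D_1$. Hence the terms $k-H(s'|\cdot)$ sum to at most $\delta_1+H(V,W)=O(n\ell^{2g-1})$. After multiplication by $8\ell/k$, this is $O(n)$.

(ii) Order the pairs $e=(g',i)\in\cG\times[n]$ lexicographically. Let $Z_e=(h_e,h_e(a_e))$, where the $h_e$ are uniformly random functions, independent of each other and of everything else. Put $W_e=(W,u_{<e},Z_{>e})$. Replacing the $Z_e$ by the $u_e$ one at a time gives
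\begin{align}
I(u_\cG;a_\cG|W)-I(Z;a_\cG|W)&=\sum_e\big[I(u_e;a_\cG|W_e)-I(Z_e;a_\cG|W_e)\big]\nonumber\\
&\geq\sum_e\big[I(u_e;a_e|W_e)-I(Z_e;a_e|W_e)\big].\label{eq:hybrid}
\end{align}
Apply Lemma~\ref{lem:hash} with $s'$ the whole seed $s_e$. The variable $W_e$ is a function of $(V,W,U_{<g'},s_{g',[i-1]})$ and the independent functions $h$. Since the heads are part of $D_1$, \eqref{eq:ladder} gives
\begin{equation}
\sum_i\big[N_{g'}-H(s_{g',i}|W_{(g',i)})\big]\leq n\ell^{2g'}+\delta_1+H(V,W,U_{<g'})=O(n\ell^{2g'}).
\end{equation}
After multiplication by $8\ell/N_{g'}$, this is $O(n)$. So the right side of \eqref{eq:hybrid} is at least $-O(n\log\ell)$.

It remains to bound $I(Z;a_\cG|W)=H(h(a_\cG)|h,W)$. Two values of $a_\cG$ that agree exactly on the pairs in $A$ have the same hashes with probability $2^{-\ell|A^c|/2}$. Let $P(a_A|W)$ denote the conditional probability of the observed value of $a_A$, for a fixed set $A$. Jensen's inequality over $h$ gives
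\begin{align}
H(h(a_\cG)|h,W)&\geq-\EE\log\sum_AP(a_A|W)\,2^{-\ell|A^c|/2}\nonumber\\
&\geq\EE\min_A\Big\{-\log P(a_A|W)+\tfrac\ell2|A^c|\Big\}-Ln.
\end{align}
Let $A$ be a minimizer. Cross entropy is at least entropy, so $-\EE\log P(a_A|W)\geq H(a_A|A,W)$. This proves \eqref{eq:strong}. Finally, \eqref{eq:half} follows from $H(p_\cG|W)\leq H(A)+H(a_A|A,W)+\ell\,\EE|A^c|$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:matching}]
Write $X\lesssim Y$ if $X\leq Y+O(|\Delta|+n\log\ell)$, and $X\approx Y$ if this holds in both directions. Every estimate below combines a number of earlier ones that depends only on $L$. The constants are uniform over the sets that occur.

\medskip
\textbf{Step 1: the reference arrays are nearly uniform.}
By the chain rule, \eqref{eq:half} and \eqref{eq:weak},
\begin{align}
I(U;V)&\geq I(u;a)+\sum_gI(\tilde u_g;b_g|a,b_{<g})\nonumber\\
&\geq\tfrac12H(p)+\tfrac18H(b|a)-O(n\log\ell).
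\end{align}
Since $p$ is part of $D_2$, we have $H(p)\geq Ln\ell-\delta_2$. By \eqref{eq:deficit},
\begin{equation}
\Delta\geq\delta_1+\tfrac12\delta_2+\tfrac18H(b|a)-O(n\log\ell).
\end{equation}
This proves the first assertion of the lemma. It also gives $\delta_1\approx\delta_2\approx H(b|a)\approx0$, and hence
\begin{equation}
I(U;V)\approx\tfrac12Ln\ell,\qquad H(a)\geq H(D_2)-H(b|a)\approx nd\ell.\label{eq:total}
\end{equation}
The sequence $a$ lies in a space of dimension $nd\ell$. So if $H(\Theta)=O(n)$ and $\lambda_\Theta$ is an $\FF_2$-linear map chosen by $\Theta$, then
\begin{equation}
H(\lambda_\Theta(a)|\Theta)\approx\EE\operatorname{rank}\lambda_\Theta.\label{eq:rank}
\end{equation}
Indeed, the rank is an upper bound, and $nd\ell-\operatorname{rank}\lambda_\Theta$ further bits determine $a$.

\medskip
\textbf{Step 2: the first $g$ cells use only their share of $I(U;V)$.}
Let $\mu=I(U_{\leq g};p_{>g})$. Apply \eqref{eq:half} to the cells $\leq g$ with $W=p_{>g}$, and to the cells $>g$ with $W=U_{\leq g}$. The latter is allowed by \eqref{eq:ladder}. With \eqref{eq:rank}, we get
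\begin{equation}
I(U_{\leq g};V)\gtrsim\mu+\tfrac12gn\ell,\qquad I(U_{>g};V|U_{\leq g})\gtrsim\tfrac12(L-g)n\ell-\tfrac12\mu .
\end{equation}
The left sides add up to $I(U;V)$. By \eqref{eq:total}, $\mu\approx0$, and then
\begin{equation}
I(U_{\leq g};V)\approx\tfrac12gn\ell.\label{eq:share}
\end{equation}

\medskip
\textbf{Step 3: $a_g$ nearly determines $b_g$.}
By \eqref{eq:half} and \eqref{eq:weak},
\begin{align}
I(U_{\leq g};V)&=I(U_{\leq g};a_g)+I(U_{<g};V|a_g)+I(U_g;V|a_g,U_{<g})\nonumber\\
&\gtrsim\tfrac12n\ell+I(U_{<g};V|a_g)+\tfrac18H(b_g|a_g,U_{<g}).
\end{align}
Also $I(U_{<g};V|a_g)\gtrsim\frac12H(p_{<g}|a_g)\approx\frac12(g-1)n\ell$. Comparing with \eqref{eq:share} gives
\begin{equation}
H(b_g|a_g,U_{<g})\approx0,\qquad I(U_{<g};V|a_g)\approx\tfrac12(g-1)n\ell.\label{eq:step3}
\end{equation}
Let $\beta=H(b_g|a_g)$. By the first of these relations and \eqref{eq:half},
\begin{align}
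I(U_{<g};V|a_g)&=I(U_{<g};b_g|a_g)+I(U_{<g};V|a_g,b_g)\nonumber\\
&\gtrsim\beta+\tfrac12\big[(g-1)n\ell-\beta\big].
\end{align}
The second relation in \eqref{eq:step3} now gives $H(b_g|a_g)=\beta\approx0$.

\medskip
\textbf{Step 4: sets of working words correspond to sets of reference words.}
Fix $g$. For random sets $A,B\subseteq[n]$, write $A\sim B$ if
\begin{equation}
H(a_{g,A}|b_{g,B},A,B)\approx0\quad\text{and}\quad H(b_{g,B}|a_{g,A},A,B)\approx0.
\end{equation}
We claim that for each fixed $B$ there is a set $\Phi(B)$, determined by $V$, with $\Phi(B)\sim B$.

Put $W=b_{g,B}$. Let $A=\Phi(B)$ be the set given by Lemma~\ref{lem:multi}(ii) for $\cG=\{g\}$, and let $\zeta=H(a_{g,A}|A,W)$. In the decomposition
\begin{equation}
I(U;V)=I(U;W)+I(U;a_g|W)+I(U;V|a_g,W),
\end{equation}
bound the first term by \eqref{eq:weak} and the second by \eqref{eq:strong}. By \eqref{eq:half} and Step~3, the third term is $\gtrsim\frac12H(p_{\neq g}|a_g,W)\approx\frac12(L-1)n\ell$. Comparing with \eqref{eq:total} gives
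\begin{equation}
8\zeta\lesssim4\ell\,\EE|A|-H(W).
\end{equation}
On the other hand, $4\ell\,\EE|A|\approx H(a_{g,A}|A)\leq H(W)+\zeta$ by \eqref{eq:rank}. Hence $\zeta\approx0$ and $H(W)\approx4\ell\,\EE|A|$. It follows that
\begin{equation}
H(W|a_{g,A},A)=H(W|A)+\zeta-H(a_{g,A}|A)\approx0,
\end{equation}
which proves the claim.

Let $A_g$ be the set obtained for $B=[n]$. Then $D_2$ is nearly determined by $(p,z,t)$, the sets $A_g$ and the symbols $r_{g,A_g}$. Therefore
\begin{equation}
nd\ell\approx H(D_2)\lesssim(d-L)n\ell+\ell\sum_g\EE|A_g|.
\end{equation}
So $\ell\,\EE|A_g|\approx n\ell$ for every $g$, and $H(b_g)\approx4n\ell$. Consequently \eqref{eq:rank} also holds with $b_g$ in place of $a$.

\medskip
\textbf{Step 5: the correspondence respects Boolean operations.}
Write $A\doteq A'$ if $\ell\,\EE|A\sd A'|\approx0$. In this step we condition on the boundedly many sets involved, at a cost of $O(n)$ bits. We use three facts.
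\begin{enumerate}
\item If $A\sim B$, then $\ell\,\EE|A|\approx\ell\,\EE|B|$. This follows from \eqref{eq:rank} for $a_g$ and for $b_g$.
\item If $A\sim B$ and $A\doteq A'$, then $A'\sim B$. Each differing position costs at most $4\ell$ bits.
\item If $A\sim B$ and $A'\sim B'$, then $A\cup A'\sim B\cup B'$ and $A\cap A'\sim B\cap B'$.
\end{enumerate}
For unions, the third fact is subadditivity. For intersections, put $X=a_{g,A\cap A'}$ and use
\begin{equation}
H(X|b_{g,B\cap B'})\leq H(X|b_{g,B})+H(X|b_{g,B'})+I(b_{g,B};b_{g,B'}|b_{g,B\cap B'}).
\end{equation}
All three terms on the right are $\approx0$, the last by \eqref{eq:rank} for $b_g$. The other direction is symmetric.

These facts have two consequences. If $A\sim B$ and $A'\sim B$, then both $A\cup A'$ and $A\cap A'$ correspond to $B$, so $A\doteq A'$. If $A\sim B$ and $A'\sim B^c$, then $A\cap A'\sim\emptyset$ and $A\cup A'\sim[n]$, so $A'\doteq A^c$ and $A^c\sim B^c$.

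Call a random set \emph{free} if it is uniform and independent of $V$. For a free set $R$, averaging Step~4 over its values gives $\Phi(R)\sim R$. Since $R^c$ is also free, $\Phi(R)^c\sim R^c$. Hence any Boolean combination of up to three free sets corresponds to the same combination of their images under $\Phi$. The free sets need not be jointly independent of $V$ for this.

\medskip
\textbf{Step 6: the correspondence comes from a permutation.}
For each value of $V$ and each $i\in[n]$, consider $F(R)=\mathbf{1}[i\in\Phi(R)]$, and let $\eta_i$ be its total failure probability in \eqref{eq:tests}. By Step~5, the two sides of each identity describe, as $i$ varies, two sets that correspond to the same set. Hence $\ell\,\EE\sum_i\eta_i\approx0$. Lemma~\ref{lem:blr} now gives a map $\sigma:[n]\to[n]$, determined by $V$, such that $\Phi(R)\doteq\sigma^{-1}(R)$ for every free $R$.

Let $B$ be \emph{any} random set. Take $R$ uniform and independent of $(V,B)$. Then $R$ and $R'=R\sd B$ are both free, and $B=R\sd R'$. Therefore
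\begin{equation}
\sigma^{-1}(B)=\sigma^{-1}(R)\sd\sigma^{-1}(R')\doteq\Phi(R)\sd\Phi(R')\sim B.\label{eq:allsets}
\end{equation}
Taking $B$ to be the complement of the image of $\sigma$ gives $\emptyset\sim B$, so $\ell\,\EE|B|\approx0$. Changing $\sigma$ at $|B|$ points makes it a permutation $\sigma_g$. By the second fact of Step~5, we still have $\sigma_g^{-1}(B)\sim B$ for every random set $B$.

\medskip
\textbf{Step 7: one permutation serves a whole row.}
Let $g\neq g'$ lie in the same row. Let $R$ be free, and put $A=\sigma_g^{-1}(R)$ and $A'=\sigma_{g'}^{-1}(R)$. Conditioned on these sets, $(b_{g,R},b_{g',R})$ has entropy at most $7\ell n/2$, since the two words in each use share a symbol. It nearly determines $(a_{g,A},a_{g',A'})$, whose entropy is $\approx\ell\,(4n-\EE|A\cap A'|)$ by \eqref{eq:rank}. Thus $\ell\,\EE|A\cap A'|\gtrsim\ell n/2$. But
\begin{equation}
\EE|A\cap A'|=\tfrac12n-\tfrac14\EE\,\big|\{i:\sigma_g(i)\neq\sigma_{g'}(i)\}\big|.
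\end{equation}
So $\ell$ times the expected number of disagreements is $\approx0$. We may therefore use a single permutation $\sigma_j$ for all cells in row $j$.

\medskip
\textbf{Step 8: the entropy of the selected words.}
Let $J,\kappa,S$ be as in the lemma. For a cell $g$ in row $j$, let $B_g$ be the set of $l\in S$ with $(J(l),\kappa(l))=g$, and let $A_g=\sigma_j^{-1}(B_g)$. Let $\Theta$ consist of $J,\kappa,S$ and the sets $A_g$, so that $H(\Theta)=O(n)$. Put $a^*=(a_{g,A_g})_g$. By Steps~6 and~7, $H(a^*|b[S],\Theta)\approx0$. Hence
\begin{equation}
H\big(b[S]\,\big|\,U,J,\kappa,S\big)\gtrsim H(a^*|\Theta)-I(U;a^*|\Theta).\label{eq:last}
\end{equation}

The list $a^*$ has $|S|$ words, with at most one from each row of each reference array. The only linear relations among them are of the form \eqref{eq:column}, and there are $\gamma(S)$ of these. By \eqref{eq:rank},
\begin{equation}
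H(a^*|\Theta)\approx\ell\,\EE\big[4|S|-\gamma(S)\big],\qquad H(p|a^*,\Theta)\approx\ell\big(Ln-\EE|S|\big).
\end{equation}
Finally, \eqref{eq:total} and \eqref{eq:half} with $W=(a^*,\Theta)$ give
\begin{equation}
I(U;a^*|\Theta)=I(U;V|\Theta)-I(U;V|a^*,\Theta)\lesssim\tfrac12\ell\,\EE|S|.
\end{equation}
Substituting in \eqref{eq:last} proves \eqref{eq:matching}.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{C72} T.~M. Cover, ``Broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, no.~1, pp.~2--14, 1972.

\bibitem{M79} K.~Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~3, pp.~306--311, 1979.

\bibitem{YHD11} J.~Yard, P.~Hayden, and I.~Devetak, ``Quantum broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~10, pp.~7147--7162, 2011.

\bibitem{SW15} I.~Savov and M.~M. Wilde, ``Classical codes for quantum broadcast channels,'' arXiv:1111.3645.

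\bibitem{RSW14} J.~Radhakrishnan, P.~Sen, and N.~Warsi, ``One-shot Marton inner bound for classical-quantum broadcast channel,'' arXiv:1410.3248.

\bibitem{H09} M.~B. Hastings, ``Superadditivity of communication capacity using entangled inputs,'' \emph{Nature Physics}, vol.~5, pp.~255--257, 2009.

\bibitem{S02} P.~W. Shor, ``Additivity of the classical capacity of entanglement-breaking quantum channels,'' \emph{J. Math. Phys.}, vol.~43, pp.~4334--4340, 2002.

\bibitem{WDW16} Q.~Wang, S.~Das, and M.~M. Wilde, ``Hadamard quantum broadcast channels,'' arXiv:1611.07651.

\bibitem{GH09} A.~Grudka and P.~Horodecki, ``Nonadditivity of quantum and classical capacities for entanglement breaking multiple-access channels and butterfly network,'' arXiv:0906.1305.

\bibitem{LALS20} F.~Leditzky, M.~A. Alhejji, J.~Levin, and G.~Smith, ``Playing games with multiple access channels,'' \emph{Nature Communications}, vol.~11, 1497, 2020.

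\bibitem{YJ26} Y.~Yao and S.~A. Jafar, ``Quantum entanglement assistance improves the capacity and activates the zero-error capacity of classical channels with causal CSIT,'' arXiv:2603.20416.

\bibitem{MP02} C.~Macchiavello and G.~M. Palma, ``Entanglement-enhanced information transmission over a quantum channel with correlated noise,'' \emph{Phys. Rev. A}, vol.~65, 050301, 2002.

\bibitem{HLL26} M.~Huang, Y.~Liu, and Y.~Liu, ``Sub-optimality of Marton's inner bound for the two-receiver broadcast channel,'' arXiv:2608.19869.

\bibitem{SS26} F.~Salek and G.~Smith, ``A single-letter characterization of the broadcast channel capacity region,'' arXiv:2612.20853.

\bibitem{DJ16} A.~Gholami Davoodi and S.~A. Jafar, ``Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~10, pp.~5603--5618, 2016.

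\bibitem{BLR93} M.~Blum, M.~Luby, and R.~Rubinfeld, ``Self-testing/correcting with applications to numerical problems,'' \emph{J. Comput. Syst. Sci.}, vol.~47, no.~3, pp.~549--595, 1993.

\bibitem{BCHKS96} M.~Bellare, D.~Coppersmith, J.~H{\aa}stad, M.~Kiwi, and M.~Sudan, ``Linearity testing in characteristic two,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, pp.~1781--1795, 1996.

\bibitem{BGS98} M.~Bellare, O.~Goldreich, and M.~Sudan, ``Free bits, PCPs, and nonapproximability---towards tight results,'' \emph{SIAM J. Comput.}, vol.~27, no.~3, pp.~804--915, 1998.

\bibitem{HHH96} M.~Horodecki, P.~Horodecki, and R.~Horodecki, ``Separability of mixed states: Necessary and sufficient conditions,'' \emph{Phys. Lett. A}, vol.~223, pp.~1--8, 1996.

\bibitem{HHH98} M.~Horodecki, P.~Horodecki, and R.~Horodecki, ``Mixed-state entanglement and distillation: Is there a `bound' entanglement in nature?'' \emph{Phys. Rev. Lett.}, vol.~80, pp.~5239--5242, 1998.

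\bibitem{PW09} M.~Piani and J.~Watrous, ``All entangled states are useful for channel discrimination,'' \emph{Phys. Rev. Lett.}, vol.~102, 250501, 2009.

\bibitem{GK73} P.~G\'acs and J.~K\"orner, ``Common information is far less than mutual information,'' \emph{Problems of Control and Information Theory}, vol.~2, pp.~149--162, 1973.

\bibitem{CK78} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, pp.~339--348, 1978.

\bibitem{ILL89} R.~Impagliazzo, L.~A. Levin, and M.~Luby, ``Pseudo-random generation from one-way functions,'' in \emph{Proc. 21st ACM Symposium on Theory of Computing}, 1989, pp.~12--24.

\end{thebibliography}

\end{document}
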